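# Separability and Universality in the Value Function of Zero-Sum Games of Incomplete Information

Claude

*Autonomous unpublished manuscript*

## Abstract

The value function of a zero-sum Partially Observable Stochastic Game (zs-POSG) is concave in one agent's marginal of the plan-time statistic and convex in the other's. This paper asks what it does when the marginals stay fixed and only the coupling of the agents' information changes. We allow types to carry payoff-irrelevant tags, and prove that every finite game then falls into one of two classes. A *separable* game has the same value function as a pair of independent single-agent problems, and the coupling never matters. Every other game is *universal*: up to scale and shift, changing the coupling alone reproduces every polynomial, and the entire value function of every other finite game. A textbook bluffing game is universal. The class can be determined by linear programming, through a unique minimal game with the given value function. It follows that either first-order beliefs determine the value, or no finite order of beliefs does.

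## 1 Introduction

Dynamic programming under partial observability rests on knowing the shape of a value function. For zs-POSGs, Wiggers, Oliehoek and Roijers [14] defined this function on *plan-time statistics*, which are distributions over the agents' joint private histories. They proved that it is concave in the marginal of the maximizer and convex in the marginal of the minimizer, with the corresponding conditional held fixed.

Their theorem leaves open what happens in the remaining directions. One can change which histories of agent 1 occur together with which histories of agent 2, while preserving both marginals and every first-order belief. We call this a *recoupling*. One might expect a range of behaviors: games whose value is piecewise linear under recoupling, games where it is curved but of low degree, games that need second-order beliefs but not third-order beliefs, and so on.

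We show that there is no such range. The paper makes three contributions:

1. A proof that the value function determines a unique minimal game, computable in time polynomial in the size of the reward matrix.
2. A dichotomy, which is the main result. For each fixed game, either recoupling never changes the value, or recoupling reproduces the value function of every finite game exactly, up to scale and shift. In the second case the marginal directions likewise reproduce the concave/convex behavior of every other game.
3. A classification of the games for which the statistic can be replaced by finitely many orders of belief. One order suffices for separable games. For every other game, $k$ orders leave a worst-case error of at least a constant times $1/k$.

Earlier realization results choose a game to fit a given function. Here the game is fixed and arbitrary, and only the statistic is chosen.

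## 2 Background

This section fixes the model. Earlier work is discussed in Section 6. All sets of types, moves and states are finite, and agent 1 maximizes.

### 2.1 Families of Bayesian Games

**Definition 1.** A **family** is a tuple $\mathcal F=\langle\Theta_1,\Theta_2,A,B,R\rangle$:

- $\Theta_1,\Theta_2$ are the sets of *base types*,
- $A=\bigsqcup_{\theta_1}A(\theta_1)$ and $B=\bigsqcup_{\theta_2}B(\theta_2)$ are the sets of *moves*, where each base type owns at least one move,
- $R\in\mathbb R^{A\times B}$ is the reward matrix of agent 1.

The families of [14] are the case in which a move is a pair of a type and an action. We write $[a]$ for the base type that owns $a$.

**Definition 2.** A **statistic** is a distribution $\sigma\in\Delta(I\times J)$, where each *type* $i\in I$ is a copy of a base type $[i]\in\Theta_1$, and each $j\in J$ is a copy of a base type $[j]\in\Theta_2$.

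Copies have the same moves and rewards. They differ only by a tag that their owner observes. The number of copies is not bounded in advance.

Call a matrix *admissible* if it is row-stochastic and vanishes wherever its row and column have different base types. Decision rules are admissible matrices $\delta_1\in\mathbb R^{I\times A}$ and $\delta_2\in\mathbb R^{J\times B}$. The value function is

$$V_{\mathcal F}(\sigma)=\max_{\delta_1}\min_{\delta_2}\ \langle\sigma,\ \delta_1R\,\delta_2^\top\rangle ,$$

where $\langle\cdot,\cdot\rangle$ is the entrywise inner product. We use the same formula for unnormalized $\sigma\ge0$. Two families with the same base types are *equivalent* if their values agree at every statistic.

### 2.2 Rescaling and Recoupling

The theorem of [14] says that $V_{\mathcal F}(P\sigma Q)$ is concave in $P$ and convex in $Q$, for nonnegative diagonal matrices $P,Q$. We call $P\sigma Q$ a *rescaling* of $\sigma$. To describe the other directions, put

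$$\sigma(i,\theta_2)=\sum_{j:[j]=\theta_2}\sigma(i,j),\qquad \sigma(\theta_1,j)=\sum_{i:[i]=\theta_1}\sigma(i,j).$$

**Definition 3.** Two statistics on the same type sets are **recouplings** of one another if all the numbers $\sigma(i,\theta_2)$ and $\sigma(\theta_1,j)$ agree.

A recoupling preserves both marginals, and it preserves each type's belief about the opponent's base type.

## 3 Coupling in One-Shot Value

We first define the two classes. We then reduce each family to a minimal form, and show that this form decides between them.

### 3.1 Separable and Universal Families

**Definition 4.** A family is **additive** if $R(a,b)=R_1(a,[b])+R_2([a],b)$ for some $R_1,R_2$. It is **separable** if it is equivalent to an additive family.

The value function of a separable family is therefore

$$V_{\mathcal F}(\sigma)=\sum_i\max_{a\in A([i])}\sum_{\theta_2}\sigma(i,\theta_2)R_1(a,\theta_2)+\sum_j\min_{b\in B([j])}\sum_{\theta_1}\sigma(\theta_1,j)R_2(\theta_1,b).\tag{1}$$

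This is piecewise linear and invariant under recoupling. A separable family need not be additive, even after dominated moves are removed. An example is matching pennies with positive stakes that depend on the base types, whose value is identically zero.

**Definition 5.** A family $\mathcal F$ is **universal** if, for every family $\mathcal G$ with base types $\Theta_1',\Theta_2'$, there are constants $v_0$ and $\lambda>0$ and affine maps $K,P,Q$ such that:

- $K$ maps $\Delta(\Theta_1'\times\Theta_2')$ to statistics of $\mathcal F$ that are all recouplings of one another,
- $P$ and $Q$ map $[0,1]^{\Theta_1'}$ and $[0,1]^{\Theta_2'}$ to positive diagonal matrices, and send the all-ones vector $\mathbf 1$ to the identity,
- $P(p)K(\tau)Q(q)$ is always a statistic, and

$$V_{\mathcal F}\big(P(p)K(\tau)Q(q)\big)=v_0+\lambda\,V_{\mathcal G}\big(\operatorname{diag}(p)\,\tau\operatorname{diag}(q)\big).\tag{2}$$

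Taking $p=\mathbf 1$ and $q=\mathbf 1$ gives a copy of $V_{\mathcal G}$ on which the marginals never move. Fixing $\tau$ instead shows that each agent's rescalings in $\mathcal G$ are reproduced by the same agent's rescalings in $\mathcal F$.

### 3.2 Rigid Families

**Definition 6.** Let $\mathcal F,\mathcal F'$ have the same base types. A **simulation** from $\mathcal F$ to $\mathcal F'$ is a pair of admissible matrices $\alpha\in\mathbb R^{A\times A'}$ and $\beta\in\mathbb R^{B'\times B}$ with

$$\alpha R'\ge R\beta^\top\quad\text{entrywise.}$$

A family is **rigid** if its only simulation to itself is $(\mathrm{Id},\mathrm{Id})$.

Simulations compose: $(\alpha,\beta)$ followed by $(\alpha',\beta')$ gives $(\alpha\alpha',\beta'\beta)$. The next lemma mirrors the comparison of information structures in [5, 9]. The two after it adapt Myerson's dual reduction [8]. All lemmas are proved in the Appendix.

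**Lemma 1.** *$V_{\mathcal F}\le V_{\mathcal F'}$ at every statistic if and only if there is a simulation from $\mathcal F$ to $\mathcal F'$.*

**Lemma 2.** *Every family is equivalent to a rigid family. For rational $R$, one can be computed in polynomial time.*

**Lemma 3.** *A family is rigid if and only if there are $\sigma^*\in\Delta(A\times B)$ and $\gamma>0$ such that*

$$\sum_b\sigma^*(a,b)\big(R(a,b)-R(a',b)\big)\ge\gamma,\qquad \sum_a\sigma^*(a,b)\big(R(a,b')-R(a,b)\big)\ge\gamma\tag{3}$$

*for all distinct $a,a'$ with $[a]=[a']$, and all distinct $b,b'$ with $[b]=[b']$.*

Under $\sigma^*$, each type is named after a move and strictly prefers to play it, provided the opponent's types play theirs.

**Theorem 1.** *Every family has an equivalent rigid family, its* rigid form, *which is unique up to renaming moves. No equivalent family has fewer moves for any base type of either agent.*

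*Proof.* Existence is Lemma 2. Let $\mathcal F$ be rigid and equivalent to $\mathcal F'$. Lemma 1 gives a simulation $(\alpha,\beta)$ from $\mathcal F$ to $\mathcal F'$ and a simulation $(\alpha',\beta')$ back, so

$$\alpha\alpha'R\ \ge\ \alpha R'\beta'^\top\ \ge\ R(\beta'\beta)^\top .$$

By rigidity, $\alpha\alpha'=\mathrm{Id}$ and $\beta'\beta=\mathrm{Id}$. Hence $R=\alpha R'\beta'^\top$. Taking ranks in the block of each base type proves minimality. If $\mathcal F'$ is rigid too, then $\alpha$ and $\beta'$ are stochastic matrices with stochastic inverses, and so are permutations. ∎

### 3.3 Embedding Box Games

We compare different families through the *box game*, whose value is

$$N(W,c,d)=\max_{x\in[-1,1]^m}\ \min_{y\in[-1,1]^n}\ \big(x^\top Wy+c^\top x+d^\top y\big).$$

The following lemma is the central step. One non-additive block in a rigid family is enough to contain every box game, with all coefficients as free parameters.

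**Lemma 4.** *Let $\mathcal F$ be rigid and not additive. There is $\lambda_0>0$ with the following property. Let $m,n\ge1$ and $E\subseteq\{1,\dots,m\}\times\{1,\dots,n\}$. Then there are constants $v_0$ and $\lambda\ge\lambda_0/(m+n+|E|)$, and statistics $\sigma[W,c,d]$ on fixed type sets, such that*

$$V_{\mathcal F}(\sigma[W,c,d])=v_0+\lambda N(W,c,d)$$

*whenever $W,c,d$ have entries in $[-1,1]$ and $W$ vanishes outside $E$. Moreover:*

1. *For fixed $c,d$, the statistic is affine in $W$, and changing $W$ is a recoupling.*
2. *$\sigma[W,c,d]=D_1(d)\,\sigma[W,0,0]\,D_2(c)$, where $D_1,D_2$ are affine maps into the positive diagonal matrices.*
3. *The probability of each pair of base types is independent of $W,c,d$.*

The construction uses (3) to create *anchor* types, whose play is unaffected by the rest of the game. Every other type is matched with anchors in proportions that leave it nearly indifferent between two moves. Its mixture over those two moves is a variable of the box game.

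Box games in turn contain the functions we want to reproduce.

**Lemma 5.** *Each of the following functions equals $N(W,c,d)$ up to a positive factor and an additive constant, with all coefficients in $[-1,1]$:*

1. *$V_{\mathcal G}(\operatorname{diag}(p)\,\tau\operatorname{diag}(q))$ for any family $\mathcal G$, where $W=W(\tau)$, $c=c(q)$ and $d=d(p)$ are affine;*
2. *any polynomial $f(z)$ on $[-1,1]^r$, where $W=W(z)$ is affine and $c,d$ are constant.*

### 3.4 Separability/Universality of the Value Function

**Theorem 2.** *Every family is either separable or universal, and never both. It is separable exactly when its rigid form is additive. For rational $R$, this can be decided in polynomial time.*

*Proof.* Both properties depend only on the value function, so by Lemma 2 we may assume that $\mathcal F$ is rigid. If it is additive, it is separable.

Otherwise, given $\mathcal G$, take $W(\tau),c(q),d(p)$ from Lemma 5. Apply Lemma 4 with $E$ the set of all pairs, and put

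$$K(\tau)=\sigma[W(\tau),c(\mathbf 1),d(\mathbf 1)],$$

$$P(p)=D_1(d(p))\,D_1(d(\mathbf 1))^{-1},\qquad Q(q)=D_2(c(\mathbf 1))^{-1}D_2(c(q)).$$

Then $P(p)K(\tau)Q(q)=\sigma[W(\tau),c(q),d(p)]$, and all requirements of Definition 5 hold.

The two cases exclude each other. The function (1) is invariant under recoupling, whereas (2) with a nonconstant $V_{\mathcal G}$ shows that a universal value function is not. Finally, the rigid form is computable by Lemma 2, and additivity is a system of linear equations. ∎

**Corollary 1.** *If $\mathcal F$ is not separable, then for every polynomial $f$ on $[-1,1]^r$ there is an affine map $K$, whose values are recouplings of one another, with $V_{\mathcal F}(K(z))=v_0+\lambda f(z)$ and $\lambda>0$. In particular, $V_{\mathcal F}$ is piecewise linear on every statistic space if and only if $\mathcal F$ is separable.*

*Proof.* Combine Lemma 4 for the rigid form with Lemma 5(2). For the last claim, use (1) and $f(z)=z^2$. ∎

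**Example.** Agent 1 holds a high or a low card. With the high card it bets, and with the low card it bluffs or checks. Agent 2 has one base type, and decides whether to call a bet.

| | call | fold |
|---|---|---|
| high: bet | 2 | 1 |
| low: bluff | −2 | 1 |
| low: check | −1 | −1 |

Put probability $4/7$ on (bet, fold), and $1/7$ on each of (bluff, call), (bluff, fold) and (check, call). The margins in (3) for bluff, check, call and fold are $1/7,\ 1/7,\ 3/7,\ 1/7$, so the family is rigid. Its low-card block is not additive. This $3\times2$ game is therefore universal.

## 4 Coupling in zs-POSG Value

Fix a finite-horizon zs-POSG $\mathcal P$ and a stage $t\ge1$. Its value function $V_t^*$ is defined on distributions over joint action-observation histories (AOHs) [14]. The stage is a family once whole continuation policies are treated as moves:

- the base types are the individual AOHs at stage $t$,
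- the moves of an AOH are the pure policies for the remaining stages,
- $R$ is the expected remaining reward, given the joint AOH and the two policies.

Under perfect recall, mixed and behavioral policies are interchangeable, so this family has value function $V_t^*$.

Let $\mathcal P^{(n)}$ be obtained by appending to each observation a private roll of a fair $n$-sided die that influences nothing. Future rolls are private randomization and do not affect the value. Past rolls turn each AOH into $n^t$ copies. Hence every statistic space of Definition 2 is a face of the plan-time statistic space of $\mathcal P^{(n)}$ for large $n$, and Theorem 2 gives the following.

**Corollary 2.** *For every finite-horizon zs-POSG $\mathcal P$ and stage $t\ge1$, exactly one of the following holds.*

1. *For all $n$, the stage-$t$ value function of $\mathcal P^{(n)}$ has the form (1).*
2. *The value function at any stage of any finite-horizon zs-POSG is reproduced, in the sense of (2), by the stage-$t$ value function of $\mathcal P^{(n)}$ for some $n$.*

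Joint AOHs that cannot occur are given reward zero. The result does not depend on placing weight on them. By Lemma 4(3), their total weight in our statistics is constant, so deleting it and renormalizing changes only $v_0$ and $\lambda$.

Both kinds of direction in (2) have a sequential meaning. Recoupling changes how the agents' rolls are correlated. Rescaling is how past policies act, because the probability of a joint AOH is a chance factor times a product of action probabilities for each agent. Thus, in the second case, rescalings of a single statistic reproduce the value of any other game as a function of its past joint policy.

## 5 Reduction to Finite-Order Beliefs

We now ask when a planner may keep only part of the statistic.

**Definition 7.** The **level-0 description** of a type of positive probability is its base type. Its **level-$(k+1)$ description** is its base type together with its conditional distribution over the opponent's level-$k$ description. The **level-$k$ summary** of a statistic is the joint distribution of the two level-$k$ descriptions.

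**Theorem 3.** *If $\mathcal F$ is separable, the level-1 summary determines the value. Otherwise there is $c_{\mathcal F}>0$ such that, for every $k\ge1$, two statistics with the same level-$k$ summary have values at least $c_{\mathcal F}/k$ apart.*

*Proof.* The first claim follows from (1). For the second, apply Lemma 4 to the rigid form, with $E$ a path on vertices $0,\dots,2k+2$. Even vertices index $x$ and odd vertices index $y$. Choose $W,c$ and $d=0$ so that the payoff is

$$x_0+x_{2k+2}+\sum_{v\text{ odd}}y_v(x_{v-1}-x_{v+1}).$$

This game has value 2. Let $W'$ reverse the sign on the edge $\{k+1,k+2\}$. By the triangle inequality, agent 2 can now make the sum over $v$ at most $-|x_0+x_{2k+2}|$, so the value is 0. Hence the values of $\sigma=\sigma[W,c,0]$ and $\sigma'=\sigma[W',c,0]$ differ by $2\lambda\ge2\lambda_0/(4k+5)$.

To compare summaries, we use the explicit weights (A.3). There, each type is attached to a vertex and has a sign. We show by induction on $r\le k$ that:

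- (a) every type has the same level-$r$ description under $\sigma$ and $\sigma'$;
- (b) at a vertex at distance at least $r$ from both ends, reversing the sign of a type does not change its level-$r$ description.

Both hold for $r=0$. Assume them for some $r<k$.

The statistics differ only on the reversed edge. There, each variable type's weight moves between the two signs of its neighbor. Both endpoints are at distance at least $k$ from the ends, so those signs have the same level-$r$ description by (b). This gives (a) for $r+1$.

Now take a vertex at distance at least $r+1$ from the ends. Its linear coefficient is zero, so its anchor weights do not depend on the sign. Its two variable types therefore give equal weights to their corresponding anchors, and each gives total weight 1 to the two variable types of each neighbor. Two corresponding anchors give equal weights to their respective variable types, and equal weights to every opposing anchor. Applying (b) at the vertex and its neighbors gives (b) for $r+1$.

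Finally, the reversed edge carries the same total weight in $\sigma$ and $\sigma'$, all of it on a single pair of level-$k$ descriptions. So the summaries agree. ∎

There is also a quantitative version of the separable case. Let $\underline V(\sigma)$ be the value when agent 2 is told $(i,j)$. Let $\overline V(\sigma)$ be the value when agent 1 is told $(i,j)$, and $V^\circ(\sigma)$ the value when both are. Put $\widehat V=\underline V+\overline V-V^\circ$.

**Theorem 4.** *Let $\omega$ be the supremum of $|V_{\mathcal F}(\sigma)-V_{\mathcal F}(\sigma')|$ over pairs of recouplings. Then $\widehat V$ is invariant under recoupling, and*

$$\omega/2\ \le\ \sup_\sigma|V_{\mathcal F}(\sigma)-\widehat V(\sigma)|\ \le\ 2\omega .$$

*Thus $\mathcal F$ is separable exactly when $V_{\mathcal F}=\widehat V$. For every family, the worst-case error of $\widehat V$ is at most four times that of any approximation that ignores the coupling.*

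*Proof.* We have

$$\underline V(\sigma)=\sum_i\ \max_{x\in\Delta(A([i]))}\ \sum_{\theta_2}\sigma(i,\theta_2)\min_{b\in B(\theta_2)}\sum_a x(a)R(a,b),$$

and symmetrically for $\overline V$. The function $V^\circ$ depends only on the distribution of pairs of base types. So $\widehat V$ is invariant. Any invariant approximation has worst-case error at least $\omega/2$.

For the upper bound, give both agents additional types $\langle ij\rangle$, with base type $[i]$ for agent 1 and $[j]$ for agent 2. Let $\sigma'$ put weight $\sigma(i,j)/2$ on each of $(i,j)$ and $(\langle ij\rangle,\langle ij\rangle)$. Let $\sigma''$ put that weight on each of $(i,\langle ij\rangle)$ and $(\langle ij\rangle,j)$. These are recouplings of one another.

Each consists of two games with disjoint types, so their values are $(V_{\mathcal F}(\sigma)+V^\circ(\sigma))/2$ and $(\underline V(\sigma)+\overline V(\sigma))/2$. They differ by at most $\omega$, which gives the bound. By Theorem 2, $\omega=0$ exactly when $\mathcal F$ is separable. ∎

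## 6 Related Work

Concavity and convexity in the prior go back to the theory of repeated games [7]. Ponssard and Sorin [10] proved piecewise bilinearity for independent types. For zs-POSGs, the result of [14] was complemented by Lipschitz bounds in Delage et al. [3] and by a maximum-of-concave representation in Escudie et al. [4]. These results state properties shared by all games. Theorem 2 determines which individual games can have a simpler shape. Ashkenazi-Golan, Solan and Zseleva [1] characterize the values of matrix games with entries polynomial in one parameter, where the rewards are designed for the target function.

The closest work is that of Pęski [9] and of Gensbittel, Pęski and Renault [5], who compare two information structures over all zero-sum games. Lemma 1 uses their minimax argument with the roles of game and information exchanged. It is shown in [5] that no finite order of beliefs suffices uniformly over all games. Theorem 3 concerns one game at a time and identifies exactly the games in which higher orders matter. Its long path is in the spirit of Rubinstein's electronic mail game [11].

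Merging the recurrent classes of a deviation chain until all incentives are strict is Myerson's dual reduction [8]. Viossat [13] proved that generic two-player normal-form games have a unique full dual reduction. In our setting the reduction preserves the entire value function, and uniqueness needs no genericity. It goes further than the dominance pruning of Hansen et al. [6], since it also merges moves. The statistic $\sigma^*$ is a strict Bayes correlated equilibrium [2] with a freely chosen prior.

The pattern of passing to a core and then proving a dichotomy is familiar from constraint satisfaction, for example [12]. To our knowledge, the embedding of Lemma 4 and the resulting classification are new.

## 7 Conclusions and Future Work

Once types may be copied, a finite zero-sum game has one of two kinds of value function. A separable game has an explicit piecewise linear value that depends only on first-order beliefs. Every other game contains a copy of every finite game's value function, and depends on beliefs of all orders.

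The classification concerns exact structure. The scale $\lambda$ of a copy shrinks as the copied game grows, so universality does not rule out good approximations at a fixed accuracy.

Two questions remain. Our test is polynomial in the reward matrix, which for a zs-POSG is very large, and its complexity in terms of the POSG itself is open. The proof also uses a uniform margin $\gamma$, which need not exist with infinitely many moves, so infinite-horizon games may admit intermediate classes.

## A Appendix

**Proof of Lemma 1.** Let $(\alpha,\beta)$ be a simulation. At a statistic $\sigma$, let $\delta_1$ be optimal for agent 1 in $\mathcal F$, and $\delta_2$ optimal for agent 2 in $\mathcal F'$. Then

$$V_{\mathcal F}(\sigma)\le\langle\sigma,\delta_1R(\delta_2\beta)^\top\rangle\le\langle\sigma,(\delta_1\alpha)R'\delta_2^\top\rangle\le V_{\mathcal F'}(\sigma).$$

Conversely, take $I=A$ and $J=B'$. The identity is then a decision rule for agent 1 in $\mathcal F$, and for agent 2 in $\mathcal F'$. So for every $\sigma\in\Delta(A\times B')$,

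$$\min_\beta\langle\sigma,R\beta^\top\rangle\le V_{\mathcal F}(\sigma)\le V_{\mathcal F'}(\sigma)\le\max_\alpha\langle\sigma,\alpha R'\rangle .$$

Thus $\min_\sigma\max_{\alpha,\beta}\langle\sigma,\alpha R'-R\beta^\top\rangle\ge0$. The minimax theorem gives a single pair $(\alpha,\beta)$ that works for all $\sigma$, and this pair is a simulation. ∎

**Proof of Lemma 2.** The simulations from $\mathcal F$ to itself form a nonempty polytope. Maximize each entry over this polytope and average the solutions. The result $(\alpha,\beta)$ is positive in every entry in which any self-simulation is positive.

Regard $\alpha$ as a Markov chain, and let $\bar A$ be its set of recurrent classes. Each class lies within one base type. Let the rows of $\Pi_1\in\mathbb R^{\bar A\times A}$ be the stationary distributions of the classes. Let $H_1\in\mathbb R^{A\times\bar A}$ hold the absorption probabilities. Then $\Pi_1H_1=\mathrm{Id}$, and the Cesàro averages of the powers of $\alpha$ converge to $H_1\Pi_1$. Define $\bar B,\Pi_2,H_2$ from $\beta$ in the same way. Let $\bar{\mathcal F}$ have rewards $\bar R=\Pi_1R\,\Pi_2^\top$.

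Self-simulations are closed under composition, averages and limits, so

$$H_1\Pi_1R\ge R\,\Pi_2^\top H_2^\top .$$

Multiplying on the right by $\Pi_2^\top$ gives $H_1\bar R\ge R\,\Pi_2^\top$. Multiplying instead on the left by $\Pi_1$ gives $\Pi_1R\ge\bar RH_2^\top$. These are simulations in both directions, so $\bar{\mathcal F}$ is equivalent to $\mathcal F$.

Let $(\bar\alpha,\bar\beta)$ be a self-simulation of $\bar{\mathcal F}$. By composition, $(H_1\bar\alpha\Pi_1,\ H_2\bar\beta\Pi_2)$ is one of $\mathcal F$. For $a$ in a recurrent class $C$, row $a$ of $H_1\bar\alpha\Pi_1$ equals $\sum_{C'}\bar\alpha(C,C')\Pi_1(C',\cdot)$. Its support lies in that of $\alpha(a,\cdot)$, and hence in $C$. So $\bar\alpha=\mathrm{Id}$, and likewise $\bar\beta=\mathrm{Id}$.

The construction uses one round of polynomially many linear programs, followed by linear algebra. ∎

**Proof of Lemma 3.** If (3) holds, then $\langle\sigma^*,\alpha R-R\beta^\top\rangle<0$ for every admissible pair other than the identity. So the family is rigid.

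Suppose that no $\sigma^*$ makes all the left-hand sides in (3) positive. By the minimax theorem, there are nonnegative weights $\ell_1(a,a')$ and $\ell_2(b,b')$ on these constraints, of total mass 1, such that for all $(a,b)$,

$$\sum_{a'}\ell_1(a,a')\big(R(a,b)-R(a',b)\big)+\sum_{b'}\ell_2(b,b')\big(R(a,b')-R(a,b)\big)\le0 .$$

Use these weights as the off-diagonal entries of stochastic matrices $\alpha$ and $\beta$. The inequality reads $R\beta^\top\le\alpha R$, so the family is not rigid. ∎

**Proof of Lemma 4.** Let $\rho=\max|R(a,b)|$, and take $\sigma^*,\gamma$ from Lemma 3.

*Step 1: adjacent moves.* Call two moves in $A(\theta_1)$ *adjacent* if, for some strictly positive $\mu\in\mathbb R^B$, they are exactly the maximizers of $R(a,\cdot)\cdot\mu$ over $A(\theta_1)$. We show that this graph on $A(\theta_1)$ is connected.

By (3), each $a$ is the unique maximizer at $\sigma^*(a,\cdot)$, and hence on an open set of positive vectors. So the rows indexed by $A(\theta_1)$ are distinct vertices of their convex hull, and no three are collinear. Three-way ties therefore lie in finitely many subspaces of codimension two.

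Removing these subspaces from the open positive orthant leaves a connected set. It is covered by the regions where each move is maximal, and these are nonempty and relatively closed. Their intersection graph is thus connected, and two regions meet only if their moves are adjacent. The same argument applies to $B(\theta_2)$, with minimizers and positive vectors $\nu\in\mathbb R^A$.

*Step 2: an interacting pair.* Suppose that

$$\eta=\tfrac14\big(R(a^+,b^+)-R(a^+,b^-)-R(a^-,b^+)+R(a^-,b^-)\big)$$

vanished for all adjacent $a^\pm$ and all adjacent $b^\pm$. By connectivity, the difference of any two rows with the same base type would be constant on each $B(\theta_2)$. That is additivity.

So we may fix adjacent pairs with $\eta\neq0$, and corresponding vectors $\mu,\nu$. Swapping $a^+$ and $a^-$ if needed, assume $\eta>0$. For $x\in[-1,1]$, let $a(x)$ be the mixture that plays $a^\pm$ with probability $(1\pm x)/2$. Define $b(y)$ likewise. Then

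$$R(a(x),b(y))=r_0+r_1x+r_2y+\eta xy,\qquad |r_1|,\ |r_2|,\ \eta\le\rho.\tag{A.1}$$

Put $h_1=\frac12(R(a^+,\cdot)-R(a^-,\cdot))$ and $h_2=\frac12(R(\cdot,b^+)-R(\cdot,b^-))$. These vectors are nonzero, and $h_1\cdot\mu=h_2\cdot\nu=0$. Choose $\xi_1,\xi_2$ with $h_1\cdot\xi_1=h_2\cdot\xi_2=1$.

By adjacency, we can choose $L$ so large that for all $|s|\le\rho$:

- $L\mu+s\xi_1$ is positive, and against it both $a^\pm$ beat every remaining move of their base type by at least $2\rho$;
- the same holds for $L\nu+s\xi_2$ and $b^\pm$, from the minimizer's point of view.

All choices so far depend only on $\mathcal F$.

*Step 3: the statistic.* Let $u\le m$ and $v\le n$ index the box variables, with degrees $n_u$ and $n_v$ in the bipartite graph $E$. For signs $\epsilon,\zeta\in\{\pm1\}$, put

$$\begin{aligned}\mu_{u\epsilon}&=(1+n_u)L\mu+(\eta\epsilon c_u-r_1n_u)\,\xi_1,\\ \nu_{v\zeta}&=(1+n_v)L\nu+(\eta\zeta d_v-r_2n_v)\,\xi_2 .\end{aligned}\tag{A.2}$$

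Each $\mu_{u\epsilon}/(1+n_u)$ has the form $L\mu+s\xi_1$ with $|s|\le\rho$, and similarly for $\nu_{v\zeta}$. The sums $\bar\mu=\sum_{u,\epsilon}\mu_{u\epsilon}$ and $\bar\nu=\sum_{v,\zeta}\nu_{v\zeta}$ are positive and do not depend on $c,d$. Let $M=2\rho(\|\bar\mu\|_1+\|\bar\nu\|_1)/\gamma$.

Agent 1 has *variable types* $(u,\epsilon)$ of base type $[a^+]$, and *anchors* $(a,v,\zeta)$ of base type $[a]$, for all $a\in A$. Agent 2 has variable types $(v,\zeta)$ of base type $[b^+]$, and anchors $(b,u,\epsilon)$ of base type $[b]$, for all $b\in B$. Pairs of types receive the weights

$$\begin{array}{lll}
(u,\epsilon),\ (v,\zeta)&:&\tfrac12(1+\epsilon\zeta W_{uv})\quad\text{if }(u,v)\in E,\\[3pt]
(u,\epsilon),\ (b,u,\epsilon)&:&\mu_{u\epsilon}(b),\\[3pt]
(a,v,\zeta),\ (v,\zeta)&:&\nu_{v\zeta}(a),\\[3pt]
(a,v,\zeta),\ (b,u,\epsilon)&:&M\sigma^*(a,b)\,\dfrac{\nu_{v\zeta}(a)}{\bar\nu(a)}\,\dfrac{\mu_{u\epsilon}(b)}{\bar\mu(b)},
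\end{array}\tag{A.3}$$

and all other pairs receive weight zero. The total weight is

$$Z=2|E|+\|\bar\mu\|_1+\|\bar\nu\|_1+M.$$

It is independent of $W,c,d$, and is at most $C_{\mathcal F}(m+n+|E|)$ for a constant depending only on $\mathcal F$. Dividing by $Z$ defines $\sigma[W,c,d]$.

The matrix $W$ enters only the first line of (A.3). That block lies within one pair of base types, and its row and column sums are $n_u$ and $n_v$. This proves item 1.

The vector $d$ enters only through the factor $\nu_{v\zeta}(a)$, which multiplies the whole row of an anchor. Likewise, $c$ only multiplies columns. This proves item 2. Summing (A.3) over $u,v,\epsilon,\zeta$ proves item 3.

*Step 4: an equilibrium.* Let $(x^*,y^*)$ be a saddle point of the box game. Let each anchor play the move in its name, let $(u,\epsilon)$ play $a(\epsilon x_u^*)$, and let $(v,\zeta)$ play $b(\zeta y_v^*)$. We check the types of agent 1, using unnormalized weights. The check for agent 2 is symmetric.

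If the anchor $(a,v,\zeta)$ switches to another move, then by (3) it loses at least $M\gamma\,\nu_{v\zeta}(a)/\bar\nu(a)$ against the opposing anchors. It gains at most $2\rho\,\nu_{v\zeta}(a)$ against $(v,\zeta)$. By the choice of $M$, the switch does not pay.

If $(u,\epsilon)$ plays a move other than $a^\pm$, it loses at least $2\rho(1+n_u)$ against its anchors and gains at most $2\rho n_u$ elsewhere. Among the mixtures $a(x)$, its reward is affine in $x$. By (A.1) and (A.2), the slope is

$$h_1\cdot\mu_{u\epsilon}+\sum_{v:(u,v)\in E}\ \sum_\zeta\tfrac12(1+\epsilon\zeta W_{uv})(r_1+\eta\zeta y_v^*)=\eta\epsilon\,(c+Wy^*)_u .$$

Since $x^*$ is a best response to $y^*$, the choice $x=\epsilon x_u^*$ is optimal. The profile is therefore an equilibrium.

*Step 5: its reward.* The four lines of (A.3) contribute, in order,

$$2r_0|E|+2\eta\,x^{*\top}Wy^*,\qquad R(a(0),\cdot)\cdot\bar\mu+2\eta\,c^\top x^*,$$

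$$R(\cdot,b(0))\cdot\bar\nu+2\eta\,d^\top y^*,\qquad M\langle\sigma^*,R\rangle .$$

Their sum is a constant plus $2\eta N(W,c,d)$. The lemma follows with $\lambda=2\eta/Z$. ∎

**Proof of Lemma 5.** In both parts it suffices to obtain bounded coefficients, since we may then divide by a constant.

(1) Let $\mathcal G$ have moves $A',B'$ and rewards $R'$, scaled so that $|R'|\le1$. Put $G_\tau(a,b)=\tau([a],[b])R'(a,b)$. Let $S$ and $T$ be the matrices that sum a vector over the moves of each base type, for agents 1 and 2 respectively. Absorbing $p$ and $q$ into the decision rules, the function to be represented is

$$\max_{z\ge0,\ Sz=p}\ \ \min_{w\ge0,\ Tw=q}\ z^\top G_\tau w .\tag{A.4}$$

Let agent 1 instead choose $z\in[0,1]^{A'}$ and $x'\in[-1,1]^{\Theta_2'}$. Let agent 2 choose $w\in[0,1]^{B'}$ and $y'\in[-1,1]^{\Theta_1'}$. The payoff is

$$\Phi=z^\top G_\tau w+y'^\top(Sz-p)+x'^\top(Tw-q).$$

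Take $z$ optimal in (A.4), and set $x'_\theta=-\min_{b\in B'(\theta)}(z^\top G_\tau)_b$. This lies in $[-1,1]$, because $p\le\mathbf 1$ and $\tau$ is a distribution. Then

$$\Phi=\sum_b\big((z^\top G_\tau)_b+x'_{[b]}\big)w_b-q^\top x'\ \ge\ -q^\top x',$$

and $-q^\top x'$ equals (A.4). Agent 2 has the symmetric guarantee, so the value is unchanged.

Now substitute $z=(x_0\mathbf 1+x)/2$ and $w=(y_0\mathbf 1+y)/2$, with all new variables in $[-1,1]$, and add $C(x_0-y_0)$ to the payoff. If $C$ exceeds a uniform bound on $|\partial\Phi/\partial x_0|$ and $|\partial\Phi/\partial y_0|$, then $x_0=1$ and $y_0=1$ are dominant, and the value is again unchanged. The result is a box game. Its bilinear part is affine in $\tau$, and its linear terms are $Cx_0-q^\top x'$ and $-Cy_0-p^\top y'$.

(2) Write $f(z)=\sum_ef_ez^e$, where $e$ ranges over all exponent vectors of degree at most $\max(1,\deg f)$. Put $C=\sum_e|f_e|$. For each $e\ne0$, fix a factorization $z^e=z_{\ell(e)}z^{e'}$. Consider the box game with payoff

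$$Cx_0+\sum_ef_ex_e+C\sum_{e\ne0}y_e\,(x_e-z_{\ell(e)}x_{e'}).$$

Minimizing over $y$ turns the last term into $-CD$, where $D=\sum_{e\ne0}|x_e-z_{\ell(e)}x_{e'}|$. Following the factorizations down to the constant monomial gives $|x_e-z^ex_0|\le D$ for every $e$. Agent 1 therefore obtains at most $(C+f(z))x_0\le C+f(z)$. Equality holds at $x_e=z^e$, so the value is $C+f(z)$. ∎
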